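# Soft-OMP beyond the minimum gap: Error exponent and guarantees for Gaussian matrices

Claude

*Autonomous unpublished manuscript*

***Abstract*—Soft-OMP replaces the index selection of Orthogonal Matching Pursuit (OMP) by a softmax with temperature $\tau$. Existing guarantees need $\tau$ below the minimum gap $g$ between the two best scores and give an error of order $e^{-g/\tau}$. We improve both aspects for the final output of the algorithm with unit weights. First, for normalized columns, tie-free runs and small $\tau$, we replace $g$ in the exponent by an outer gap $\Gamma\ge g$, which is exact under a nondegeneracy condition. Second, we remove the gap assumption for a real i.i.d. Gaussian $m\times N$ matrix and a fixed $s$-sparse signal, when $m$ exceeds $s$ by a logarithmic factor. If the nonzero entries have modulus at least $\mu$ and there is no noise, the two outputs are exponentially close with high probability at temperatures of order $\mu/\sqrt{sm}$, up to logarithms. For entries of equal modulus, this exceeds $g$ by a factor $\sqrt s$, again up to logarithms. Small Gaussian noise is also covered.**

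***Index Terms*—Algorithm unrolling, Soft-OMP, greedy algorithms, Gaussian matrices**

## I. Introduction

A greedy algorithm can be trained as a neural network once its discrete choices are relaxed. For OMP [3], Mohammad-Taheri, Colbrook and Brugiapaglia [1] achieved this through softsorting [4]. They showed that the resulting algorithm, Soft-OMP, approximates OMP at low temperature. They also observed that low temperatures make gradients vanish, so the admissible range of temperatures matters in practice.

The guarantees in [1] and in its sequel [2] are governed by the closest contest between two indices during the whole run. However, the output of Soft-OMP depends only on the subspace spanned by its selections. Mixing two indices that OMP eventually selects need not change this subspace. We develop this observation into the following contributions:

- We bound the error of tie-free runs at small temperatures by a gap that ignores competition within the final support. We show that the resulting exponent is exact for nondegenerate instances.
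- For Gaussian matrices with enough rows, and sparse signals above the noise and temperature levels, we prove a guarantee with no gap assumption. Without noise, its failure probability is quadratic in $\tau$, up to logarithms.
- We prove that the quadratic order cannot be improved, and that the admissible temperatures can be polynomially larger than the minimum gap.

## II. Background

Let $y=Ax+e$, where $A\in\mathbb C^{m\times N}$ has columns $A_j$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathbf e_j$ for the standard basis vectors, and $P_U$ for the orthogonal projector onto $U$.

### A. OMP and Soft-OMP

Both algorithms start from zero. At step $k$, OMP computes the scores $v^{(k)}=|A^*(y-Ax^{(k-1)})|$ and selects a maximizer $j_k$. Then $x^{(k)}$ is the least-squares solution supported on $\{j_1,\dots,j_k\}$. Soft-OMP computes $\tilde v^{(k)}=|A^*(y-A\tilde x^{(k-1)})|$ and sets

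$$p_k(j)=\exp\big((\tilde v^{(k)}_j-\max_i\tilde v^{(k)}_i)/\tau\big),\tag{Soft-OMP.1}$$

$$\tilde x^{(k)}\in\operatorname*{argmin}_{z\in U_k}\|y-Az\|,\qquad U_k=\operatorname{span}\{p_1,\dots,p_k\}.\tag{Soft-OMP.2}$$

This is the algorithm of [1, Theorem 1]. The softsort row used there is $p_k/\|p_k\|_1$, which gives the same subspace.

### B. Earlier guarantees

Let $g$ be the smallest difference between the two largest entries of $v^{(k)}$ over $k\le n$. Define $\tilde g$ likewise from $\tilde v^{(k)}$. For normalized columns and $\tilde g>0$, [1, Theorem 1] states that $\|\tilde x^{(n)}-x^{(n)}\|\le\epsilon$ if

$$\tau\le\frac{\tilde g}{\log(C_*/\epsilon)},\qquad C_*=\sqrt{2n}(N-1)\frac{\sqrt{1-\delta_s}+(\sqrt n+1)\|A\|}{1-\delta_s}\|y\|,\tag{1}$$

where $\delta_s$ is a restricted isometry constant. The closest later result, [2, Theorem 3.6], has a condition of the same kind in terms of $g$. Its proof keeps Soft-OMP on the index sequence of OMP.

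Support recovery by OMP itself for Gaussian matrices is classical [5], [6]. We borrow the Brownian view of residual correlations from Fletcher and Rangan [6] and the Gaussian conditioning technique from Bolthausen [7]. Our anti-concentration argument is related to that for Gaussian maxima in [8].

### C. Ties: the obstacle above the minimum gap

Ties can do real harm. If $A=I$ and $y=(1,-1,0)^\top$, then $p_1\perp y$, and Soft-OMP returns zero at every step and every temperature. A near tie with equal signs can instead leave a residual too small for the next softmax to locate. A result without a gap assumption must control both effects.

## III. Main results

### A. The error exponent

Let $S=\{j_1,\dots,j_n\}$ with $n<N$. Define the *outer gap*

$$\Gamma=\min_{k\le n}\ \min_{j\notin S}\big(\max_i v^{(k)}_i-v^{(k)}_j\big)\ \ge g,$$

and define $\tilde\Gamma$ from $\tilde v^{(k)}$ with the same $S$.

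*Theorem 1 (The outer gap governs the error):* Let $A\in\mathbb C^{m\times N}$ have unit-norm columns. Assume that $|S|=n<N$ and $\kappa=\sigma_{\min}(A_S)>0$, and put $C_0=20\sqrt nN\|y\|/\kappa^2$.

(i) If $\tilde g>0$ and $\tau\le\tilde g/\log(C_0/\tilde g)$, then $\tilde\Gamma\ge\tilde g$ and $\|\tilde x^{(n)}-x^{(n)}\|\le C_0e^{-\tilde\Gamma/\tau}$.

(ii) If $g>0$ and $\tau\le g/(2\log(C_0/g))$, then $\|\tilde x^{(n)}-x^{(n)}\|\le C_0e^{-\Gamma/\tau}$.

(iii) If $g>0$, the minimum defining $\Gamma$ is attained at a single pair $(k,j)$, and $x^{(n)}_{j_k}\ne0$, then

$$\liminf_{\tau\to0}e^{\Gamma/\tau}\|\tilde x^{(n)}-x^{(n)}\|\ge|x^{(n)}_{j_k}|>0.$$

*Remark 1:* For $\epsilon\le\tilde g$, condition (1) with $C_0$ in place of $C_*$ now gives the error $\epsilon e^{-(\tilde\Gamma-\tilde g)/\tau}$. The constant $C_0$ also saves a factor of order $\sqrt n\|A\|$.

*Remark 2:* The ratio $\Gamma/g$ is unbounded. Let $y=Ax$ with $x$ supported on $S$ and $\mu=\min_{j\in S}|x_j|$. Suppose that $\vartheta=\max_{j\notin S}\|A_S^\dagger A_j\|_1<1$. Then scores outside $S$ are at most $\vartheta$ times the largest score $M$ [10]. If $J\subseteq S$ is the unselected set and $r$ the residual, then $\kappa^2\mu\|x_J\|_1\le\|r\|^2\le M\|x_J\|_1$. Hence $\Gamma\ge(1-\vartheta)\kappa^2\mu$, however small $g$ is.

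### B. Temperatures above the minimum gap

Theorem 1 still requires a temperature below a minimum gap. Our second theorem does not.

*Theorem 2 (Soft-OMP approximates OMP without a gap):* There is an absolute constant $C$ with the following property. Let $A\in\mathbb R^{m\times N}$ have independent $\mathcal N(0,1/m)$ entries. Let $e\sim\mathcal N(0,\sigma^2I)$, $\sigma\ge0$, be independent of $A$. Fix $x\in\mathbb R^N$ with exactly $s$ nonzero entries, $1\le s<N$, and let $\mu$ be their smallest modulus. Let $\tau,\epsilon\in(0,\mu]$ and $\Lambda=\log(mN\|x\|/\tau)$. If

$$m\ge Cs\Lambda,\qquad\mu\ge C\big(\sigma\sqrt\Lambda+\tau\Lambda+\tau\log(\mu/\epsilon)\big),\tag{2}$$

then

$$\mathbb P\big(\|\tilde x^{(s)}-x^{(s)}\|>\epsilon\big)\le C\Lambda^3s\,\frac{\tau\sqrt m}{\mu}\cdot\frac{\sigma+\tau\sqrt m+\tau\log(\mu/\epsilon)}{\mu}.\tag{3}$$

In particular, let $\sigma=0$ and $m\ge Cs\Lambda$. Then the error is at most $\mu e^{-\sqrt m}$ with probability at least $1-\delta$ whenever

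$$\tau\le c\sqrt\delta\,\mu\big/\big(\Lambda^{3/2}\sqrt{sm}\big),\tag{4}$$

where $c>0$ is absolute. The next result puts (3) and (4) in perspective.

*Proposition 1 (Size of the gap and a lower bound):* Assume the setting of Theorem 2 and (2), with $\sigma=0$. There are absolute constants $c,C'>0$ such that:

(i) If all nonzero entries of $x$ have modulus $\mu$, then the minimum gap over $s$ steps satisfies, for every $K\ge1$,

$$\mathbb P\big(g>K\mu/(s\sqrt m)\big)\le C'\sqrt\Lambda\,(K^{-1}+s^{-1/2}).$$

(ii) If $x=\mu(\mathbf e_1+\mathbf e_2)$ and $\tau^2\sqrt m\le\mu^2$, then $\mathbb P(\|\tilde x^{(2)}-x^{(2)}\|\ge c\tau)\ge c\sqrt m\,\tau^2/\mu^2$.

*Remark 3:* Take the signals in (i), a fixed confidence level and $s\gg\Lambda^4$. Then (4) allows $\tau/g$ to reach order $\sqrt s/\Lambda^2$, which no condition forcing $\tau\le g$ can cover. By (ii), the power $\tau^2$ in the noiseless case of (3) cannot be raised.

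*Remark 4:* Theorem 2 compares final outputs, and intermediate iterates may differ. As in [5], [6], the Gaussian columns have unit norm in mean square and are not rescaled.

## IV. Proofs

We use a standard perturbation bound [9]. If $M$ has full column rank and $\|M'-M\|<\sigma_{\min}(M)$, then

$$\|P_{\operatorname{ran}M'}-P_{\operatorname{ran}M}\|\le\|M'-M\|/\sigma_{\min}(M).\tag{5}$$

For a matrix $\Phi$ whose columns are selection vectors, $\Phi_T$ denotes its rows indexed by $T$.

### A. Proof of Theorem 1

*Lemma 1 (Only leakage out of the support matters):* Suppose that $\max_j\|A_j\|\le\alpha$ and $\sigma_{\min}(A_T)\ge\kappa>0$. Let $\Phi\in\mathbb R^{N\times|T|}$ have $\Phi_T$ invertible. Put $E=\Phi_{T^c}\Phi_T^{-1}$ and assume $\eta=\|E\|_{2\to1}\le\kappa/(2\alpha)$. Then the least-squares solutions $z$ on $T$ and $\tilde z$ on $\operatorname{ran}\Phi$ satisfy

$$\|A(\tilde z-z)\|\le\alpha\eta\|y\|/\kappa,\qquad\|\tilde z-z\|\le5\alpha\eta\|y\|/\kappa^2.$$

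*Proof:* Put $F=A_{T^c}E$ and $M=A_T+F$, so that $\|F\|\le\alpha\eta$ and $\sigma_{\min}(M)\ge\kappa/2$. We have $\tilde z_T=M^\dagger y$ and $\tilde z_{T^c}=E\tilde z_T$. The first bound follows from (5). With $r=y-Az$, we have $A_T^*r=0$ and hence

$$\tilde z_T-z_T=(M^*M)^{-1}F^*r-M^\dagger Fz_T.$$

Its norm is at most $\alpha\eta(4\|r\|+2\|Az\|)/\kappa^2\le\sqrt{20}\,\alpha\eta\|y\|/\kappa^2$. Finally, $\|\tilde z_{T^c}\|\le2\eta\|y\|/\kappa$ and $\kappa\le\alpha$. ∎

As in [2], we first show that the maximizers agree. Let $\gamma>0$ satisfy $\beta:=C_0e^{-\gamma/\tau}/10\le\|y\|/2$. Suppose that for each $l\le k$, the vector $\tilde v^{(l)}$ is maximal at $j_l$ with gap at least $\gamma$.

Take $\Phi=[p_1,\dots,p_k]$ and $T=(j_1,\dots,j_k)$. Then $\|\Phi_T-I\|_{1\to1}\le Ne^{-\gamma/\tau}\le1/2$, so $\eta\le2\sqrt nNe^{-\gamma/\tau}\le\kappa/2$. Lemma 1 gives

$$\|\tilde v^{(k+1)}-v^{(k+1)}\|_\infty\le\beta,\tag{6}$$

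which also holds trivially for $k=0$.

For (i), take $\gamma=\tilde g\le\|y\|$. Then $\beta\le\tilde g/10$, and (6) continues the induction. In particular, $\tilde\Gamma\ge\tilde g$.

For (ii), the hypothesis gives $C_0e^{-g/\tau}\le ge^{-g/(2\tau)}\le\tau\le g\le\|y\|$. Take $\gamma=g-\tau/2$. Then $\beta\le\tau/4$, so (6) continues the induction and yields $\tilde\Gamma\ge\Gamma-\tau/2$.

At $k=n$ we have the better estimate $\eta\le2\sqrt nNe^{-\tilde\Gamma/\tau}$. Lemma 1 bounds the error by $\frac12C_0e^{-\tilde\Gamma/\tau}$, which proves (i) and (ii).

For (iii), use the choice of $\gamma$ from (ii), for which $\beta/\tau\to0$. By (6), $e^{\Gamma/\tau}\Phi_{S^c}$ tends to the matrix whose only nonzero entry is a one at $(j,k)$. Moreover, $\Phi_S\to I$ and $\tilde x^{(n)}\to x^{(n)}$. Since $\tilde x^{(n)}_{S^c}=E\tilde x^{(n)}_S$, we obtain $e^{\Gamma/\tau}\tilde x^{(n)}_j\to x^{(n)}_{j_k}$, whereas $x^{(n)}_j=0$. ∎

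### B. A Gaussian representation of the scores

From now on $S=\operatorname{supp}x$, and we rescale so that $\mu=1$. Then $m,N,\|x\|,1/\tau\le e^\Lambda$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants. Probabilities of size $O(e^{-10\Lambda})$ are called *negligible*. In the proof of Theorem 2 they are summed with total weight $O(e^{6\Lambda})$, so they contribute $O(\tau^2)$ to (3) and are omitted.

Write $e=\sigma\sqrt mA_0$, where $A_0$ is one more independent Gaussian column. Put $\bar A=[A_0,A]$ and $\bar x=(\sigma\sqrt m,x)$, so that $y=\bar A\bar x$. Selection vectors have zero entry at index $0$, and for OMP we take $p_k=\mathbf e_{j_k}$. With $r_k$ the residual after $k$ steps, define

$$\rho_k=\|r_k\|,\quad c_k=\bar A^\top r_k,\quad h_k=P_{U_k^\perp}\bar x,\quad L_k=U_k+\operatorname{span}\{\bar x\}.$$

*Lemma 2 (Each step brings new randomness):* For either algorithm, on an enlarged probability space, there are a filtration $(\mathcal F_k)$ and standard Gaussian vectors $\xi_k$ independent of $\mathcal F_k$ with the following property. As long as $k<s$ and $\dim L_k=k+1$, the variables $(p_l)_{l\le k}$, $(\rho_l)_{l\le k}$ and $(\xi_l)_{l<k}$ are $\mathcal F_k$-measurable, and

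$$c_k=\rho_k^2\Big(\frac{h_k}{\|h_k\|^2}+P_{L_k^\perp}B_k\Big),\qquad B_k=\sum_{l=0}^k\omega_l\xi_l,\tag{7}$$

where $\omega_l=\sqrt{(\rho_l^{-2}-\rho_{l-1}^{-2})/m}$ and $\rho_{-1}=\infty$.

*Proof:* Let $z_k=r_k/\rho_k^2\in\bar AL_k$, with $z_{-1}=0$ and $L_{-1}=\{0\}$. The functional $v\mapsto\langle z_k,\bar Av\rangle$ vanishes on $U_k$ and equals one at $\bar x$. Therefore $P_{L_k}\bar A^\top z_k=h_k/\|h_k\|^2$ and $z_k-z_{k-1}\perp\bar AL_{k-1}$. It follows that $z_k-z_{k-1}=\sqrt m\,\omega_kf_k$, where $f_0,\dots,f_k$ is an orthonormal basis of $\bar AL_k$.

Reveal in order $\bar A|_{L_0},\bar A^\top f_0,\bar A|_{L_1},\bar A^\top f_1,\dots$. Each query is determined by earlier answers, because $p_{k+1}$ is a function of $c_k=\rho_k^2\sqrt m\sum_{l\le k}\omega_l\bar A^\top f_l$. Let $\mathcal F_k$ contain everything generated before $\bar A^\top f_k$ is revealed.

By induction and the independence of orthogonal Gaussian components, the block of $\bar A$ from $L_k^\perp$ to $\{f_0,\dots,f_{k-1}\}^\perp$ has independent $\mathcal N(0,1/m)$ entries given $\mathcal F_k$. The same induction shows that $\bar A$ is almost surely injective on $L_k$, so $\rho_k>0$.

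Thus $\sqrt mP_{L_k^\perp}\bar A^\top f_k$ is conditionally standard Gaussian on $L_k^\perp$. Add an auxiliary standard Gaussian on $L_k$ to obtain $\xi_k$. Since the spaces $L_k$ increase, $P_{L_k^\perp}\bar A^\top z_k=P_{L_k^\perp}B_k$. ∎

If the dimension condition fails, we continue with $\omega_k=0$ and auxiliary $\xi_k$. Let $\mathcal G$ be the event that:

- all columns of $\bar A$ have norm at most $2$;
- the singular values of $\bar A_{S\cup\{0\}}$ lie in $[0.999,1.001]$;
- $\|B_k\|_\infty\lesssim\sqrt{\Lambda/m}/\rho_k$ for all $k$ covered by Lemma 2 with $e^{-2\Lambda}\le\rho_k\le e^{2\Lambda}$.

Its complement is negligible. Indeed, the singular values of $d\le m$ fixed columns lie within $\sqrt{d/m}+t$ of one, except with probability $2e^{-mt^2/2}$ [11]. This gives the first two items.

For the third, put $V_k=\sum_{l\le k}\omega_l^2=1/(m\rho_k^2)$. The process $\exp(tB_k(j)-t^2V_k/2)$ is a nonnegative martingale of mean one. It ever exceeds $e^{12\Lambda}$ with probability at most $e^{-12\Lambda}$. Take a union bound over $j$ and over the $O(\Lambda)$ signed powers of two $t$ needed to approximate $\pm\sqrt{\Lambda/V_k}$ within a factor two.

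### C. Proof of Theorem 2

The idea is that a near tie mixes two indices of $S$, and a later step completes the plane they span. We show that this repair is rarely disturbed.

Choose absolute constants $1\ll K_1\ll K_2\ll C$, in this order, and put

$$w=K_1\Lambda\tau,\qquad\lambda=K_2\big(\sigma\sqrt\Lambda+\tau\Lambda+\tau\log(1/\epsilon)\big),\qquad\theta=w\sqrt{m\Lambda}.$$

By (2), $\tau\ll w\ll\lambda\le1/4$.

*1) The invariant:* After $k$ *regular* steps, each $p_l$ will have a truncation $\hat p_l$ to one or two indices of $S$ with the following properties.

(R1) Discarded entries are at most $e^{1-w/\tau}$. Those outside $S$ are at most $e^{-\lambda/(2\tau)}$.

(R2) Up to permutations and zero rows, $\hat\Phi=[\hat p_1,\dots,\hat p_k]$ is block diagonal, with blocks

$$(1),\qquad\begin{pmatrix}1\\e^{-a}\end{pmatrix},\qquad\begin{pmatrix}1&b\\e^{-a}&1\end{pmatrix},\qquad a\ge\lambda,\quad0\le b\le1.$$

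A block of the second type, on rows $(i,j)$, is an *open pair* with *leader* $j$. Its *quality*

$$\chi=\min\Big\{1,\ a,\ \frac{|x_j-e^{-a}x_i|}{1+e^{-2a}}\Big\}\tag{8}$$

is required to be at least $\lambda$.

Indices of $S$ in no block are *fresh*. Let $J$ consist of the fresh indices and the leaders, so that $|J|=s-k$. Put $\nu_j=\mathbf e_j$ for a fresh index and $\nu_j=\mathbf e_j-e^{-a}\mathbf e_i$ for a leader. These vectors form an orthogonal basis of the complement of $\hat U=\operatorname{ran}\hat\Phi$ in $\mathbb R^S$.

For $k<s$, define $\hat h$, $\hat L$ and $\hat c$ as $h_k$, $L_k$ and the right side of (7), with $\hat U$ in place of $U_k$ and the same $\rho_k,B_k$. For fresh $j$ we have $\hat h(j)=x_j$. For a leader, $|\hat h(j)|$ is the last term in (8). Hence $H:=\max_{j\in J}|\hat h(j)|\ge\lambda$, and $H\ge1$ if a fresh index remains.

*2) Score estimates on $\mathcal G$:* The third block in (R2) has determinant at least $\lambda/2$ and norm at most $2$. Thus $\sigma_{\min}(\hat\Phi)\ge\lambda/4$. With $\Phi=[p_1,\dots,p_k]$, (R1) gives $\|\Phi-\hat\Phi\|\le Ne^{1-K_1\Lambda}$.

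By (5), the projectors onto $U_k$ and $\hat U$ differ by at most $e^{(O(1)-K_1)\Lambda}$. So do those onto $\bar AU_k$ and $\bar A\hat U$. For large $K_1$, this gives $\dim L_k=k+1$ and $0.99\le\rho_k/\|\hat h\|\le1.01$.

The quantities $\|\bar x\|$, $\rho_k$, $1/\|\hat h\|$ and $\|B_k\|$ are at most $e^{O(\Lambda)}$, and $P_{L_k^\perp}=P_{U_k^\perp}-h_kh_k^\top/\|h_k\|^2$. Therefore, for large $K_1$,

$$\|c_k-\hat c\|_\infty\le\tau^2.\tag{9}$$

Next,

$$\hat c=\frac{\rho_k^2}{\|\hat h\|^2}\big(1-\langle B_k,\hat h\rangle\big)\hat h+\rho_k^2P_{\hat U^\perp}B_k.$$

Here $|\langle B_k,\hat h\rangle|\le\|B_k\|_\infty\sqrt{s+1}\,\|\hat h\|\lesssim\sqrt{s\Lambda/m}$. The block structure gives $\|P_{\hat U^\perp}B_k\|_\infty\le2\|B_k\|_\infty$. Since $\|\hat h\|\le\sqrt sH+\sigma\sqrt m$, the last term has entries $O(H\sqrt{s\Lambda/m}+\sigma\sqrt\Lambda)$. By (2) and the choice of $\lambda$,

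$$\max_{j\ge1}|\hat c(j)-\hat h(j)|\le H/20.\tag{10}$$

*3) The next step:* Let $J'=\{u\in J:|\hat h(u)|\ge H/2\}$, and put $X_u=\operatorname{sgn}(\hat h(u))\hat c(u)$ for $u\in J'$. By (10), $X_u=|\hat c(u)|$ and $\max_uX_u\ge0.95H$. Among indices $1,\dots,N$, we have $|\hat c|\le0.55H$ outside the supports of the $\nu_u$, $u\in J'$, and $|\hat c|\le0.05H$ outside $S$. On an open pair $(i,j)$, $\hat c(i)=-e^{-a}\hat c(j)$.

Now let $X_i\ge X_j\ge X_l$ be the three largest values, with missing values read as $-\infty$. Step $k+1$ is a *tie* if $X_i-X_j\le w$.

If there is no tie, truncate $p_{k+1}$ to $\operatorname{supp}\nu_i$. This creates a block of the first type or completes an open pair to a block of the third type. In the latter case $b\le1$, because the leader's score exceeds its partner's by at least $0.95\lambda(1-e^{-\lambda})-2\tau^2>0$.

If there is a tie, put $a=(|c_k(i)|-|c_k(j)|)/\tau$. Call the tie *bad* if at least one of the following holds:

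- (B1) $i$ or $j$ is a leader;
- (B2) step $k$ opened a pair;
- (B3) $X_j-X_l\le w$;
- (B4) the quantity (8) is less than $\lambda$.

If the tie is not bad, truncate $p_{k+1}$ to $\{i,j\}$, which opens a pair.

In both cases (R2) is preserved, and (R1) follows from (9) and the bounds on $\hat c$ above.

*4) Size of the new randomness:* Given $\mathcal F_k$, the vector $\hat c$ is a constant plus $\varsigma P_{\hat L^\perp}\xi_k$, where $\varsigma=\rho_k^2\omega_k$. We claim that on $\mathcal G$,

$$\varsigma\sqrt m\gtrsim\begin{cases}\chi&\text{if step }k\text{ opened a pair of quality }\chi,\\H&\text{otherwise.}\end{cases}\tag{11}$$

For $k=0$, $\varsigma\sqrt m=\rho_0\gtrsim H$. For $k\ge1$, let $\ell=\|r_k-r_{k-1}\|$. Then

$$\varsigma\sqrt m=\rho_k\ell\big/\sqrt{\rho_k^2+\ell^2}\gtrsim\min\{H,\ell\},\qquad\|c_k-c_{k-1}\|_\infty\le2\ell.$$

Suppose step $k$ was not a tie. Then $H$ did not increase, and the winning score fell from at least $0.9H$ to at most $\tau^2$. So $\ell\gtrsim H$.

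Suppose step $k$ opened a pair. Its winning score was at least $0.9$, so $|\langle c_{k-1},\hat p_k\rangle|\ge0.9(1-e^{-a})$. On the other hand, $|\langle c_k,\hat p_k\rangle|\le2\tau^2$. So $\ell\gtrsim\chi$, and also $H\ge\chi$. This proves (11).

We stop the analysis at the first bad tie or the first failure of (9)–(11). Steps completed before then are the regular ones. On $\mathcal G$, only a bad tie can cause a stop. The event that the first $k$ steps are regular and (11) holds belongs to $\mathcal F_k$. In the next part we work on this event and condition on $\mathcal F_k$ alone, not on $\mathcal G$.

*5) Anti-concentration:* Let $Q\subsetneq J'$ have one or two elements. Let $D$ satisfy $D(X+t\mathbf 1_Q+t'\mathbf 1)=D(X)+t$ for all $t,t'$. Let $\mathcal E$ be an event about $X$ that is invariant under these translations. We claim that for every interval $I\subseteq[d,\infty)$, up to a negligible term,

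$$\mathbb P(\mathcal E,\ D\in I)\lesssim\frac{|I|\sqrt\Lambda}{\varsigma}\,\mathbb P(\mathcal E,\ D\ge d).\tag{12}$$

Put $\pi_u=|\hat h(u)|\,\|\nu_u\|^2\in[H/2,2H]$ and $\beta=\sum_{Q}\pi_u/\sum_{J'}\pi_u\le\min\{1,8/|J'|\}$. The vector

$$\psi=\sum_{u\in J'}\operatorname{sgn}(\hat h(u))\,(\mathbf 1_Q(u)-\beta)\,\nu_u$$

is orthogonal to $\hat U$ and $\hat h$, and $0<\|\psi\|^2\le20$. Condition further on the component of $\xi_k$ orthogonal to $\psi$. Then $\mathcal E$ is determined, and $D$ is a constant plus $\varsigma Z/\|\psi\|$ with $Z$ standard normal.

The normal density at $z$ is at most $(1+z_+)\mathbb P(Z\ge z)$, and $\mathbb P(Z>5\sqrt\Lambda)$ is negligible. This proves (12). The same argument shows that the $X_u$ are almost surely distinct.

Let $D_u=X_u-\max_{u'\ne u}X_{u'}$, and let $\mathcal E_{ij}$ be the event that $i$ is first and $j$ is second. Then

$$\mathbb P(\mathcal E_{ij},\ D_i\in I)\lesssim(|I|\sqrt\Lambda/\varsigma)\,\mathbb P(\mathcal E_{ij}),\tag{13}$$

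$$\mathbb P(\mathcal E_{ij},\ D_i\le w,\ \text{(B3)})\lesssim(w\sqrt\Lambda/\varsigma)^2\,\mathbb P(\mathcal E_{ij}),\tag{14}$$

$$\mathbb P(|D_u|\le w)\lesssim(w\sqrt\Lambda/\varsigma)\,\mathbb P(D_u\ge-w).\tag{15}$$

For (13), apply (12) with $Q=\{i\}$, $d=0$ and the event that $j$ is largest among the other indices. For (14), first add (B3) to that event. Then apply (12) again with $Q=\{i,j\}$, $D=X_j-\max_{u\notin Q}X_u$ and $\mathcal E=\{X_i\ge X_j\}$. For (15), use $Q=\{u\}$ and $d=-w$.

*6) Counting bad ties:* Call a tie *fresh* if neither (B1) nor (B2) holds. Such a tie is possible only when $H\ge1$ and $\varsigma\gtrsim m^{-1/2}$. Sum (13) and (14) over fresh $i,j$. At each step, a fresh tie has probability $O(\theta)$, and a fresh tie with (B3) has probability $O(\theta^2)$.

Let $\lambda\le t\le1/4$. If $\chi\le t$, then $a\le t$ or $|1-e^{-a}x_i/x_j|\le2t$. By (9), $|D_i-\tau a|\le2\tau^2$. So $D_i$ lies in one of two intervals of length $O(\tau t)$ that depend only on $i,j,t$. By (13), at each step,

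$$\mathbb P(\text{fresh tie},\ \chi\le t)\lesssim t\tau\sqrt{m\Lambda}\le t\theta/\Lambda.\tag{16}$$

Taking $t=\lambda$ bounds the probability of a fresh tie with (B4). Summing (16) over the $O(\Lambda)$ dyadic scales between $\lambda$ and $1/4$, and using the bound $O(\theta)$ for $\chi>1/4$, gives

$$\mathbb E\sum_{\text{pairs opened}}\chi^{-1}\lesssim s\theta.\tag{17}$$

By (11) and (13), the step after a pair is opened is a tie with conditional probability $O(\theta/\chi)$. So (B2) has total probability $O(s\theta^2)$ by (17).

If (B1) holds without (B2), then some leader $u$, of quality $\chi_u$, has $|D_u|\le w$. In this case $\varsigma\gtrsim\chi_u/\sqrt m$. By (15), the conditional probability is at most $O(\theta/\chi_u)\,\mathbb P(D_u\ge-w\mid\mathcal F_k)$.

The event $D_u\ge-w$ occurs at most once for each pair, because it either completes the pair or causes a stop. Indeed, if it comes with a tie, then (B1) or (B3) holds. Summing over steps and using (17) again gives $O(s\theta^2)$.

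Altogether, the probability of a stop within $s$ steps is $O(s\theta^2+s\lambda\tau\sqrt{m\Lambda})$. This is bounded by the right side of (3).

*7) The outputs:* After $s$ regular steps, $\hat\Phi_S$ is square and $\sigma_{\min}(\Phi_S)\ge\lambda/8$. By (R1), $\eta\le8N\sqrt s\,\lambda^{-1}e^{-\lambda/(2\tau)}$. On $\mathcal G$, apply Lemma 1 with $\alpha=2$ and $\kappa=1/2$. It places $\tilde x^{(s)}$ within $e^{O(\Lambda)-\lambda/(2\tau)}\le\epsilon$ of the least-squares solution on $S$.

For OMP, (10) holds on its own event $\mathcal G$, with $\hat\Phi=\Phi$ and no pairs. It shows inductively that every selected index is a fresh element of $S$. Hence $x^{(s)}$ is that same least-squares solution. ∎

### D. Proof of Proposition 1

*(i)* We may assume $s\ge8$ and, by monotonicity, $K\le\sqrt s$. Put $n=\lfloor s/2\rfloor$, $\omega=1/(s\sqrt m)$ and $Y_k(j)=x_jB_k(j)$.

On $\mathcal G$, (7) and (10) show that the OMP scores of the remaining indices of $S$ equal $\rho_k^2Y_k(j)$ plus a common constant. So OMP removes the index with the largest $Y_k(j)$. Moreover $g\le2s\Delta_k$, where $\Delta_k$ is the gap between the two largest remaining values.

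For $1\le k\le n$, we have $\rho_k^2\asymp s$. The step length is the winning score divided by the distance of the selected column from the span of the earlier ones, so it is $\asymp1$. Hence $\omega_k\asymp\omega$, and $\omega_0\lesssim\omega\sqrt s$.

Clip the $\omega_k$ to these ranges and define the removal process on the whole probability space. It agrees with OMP on $\mathcal G$. The exponential martingale gives $\mathbb E\max_{j,k}|Y_k(j)|\lesssim\omega\sqrt{s\Lambda}$.

Let $Z_k$ be the second largest value at time $k$, and let $u$ attain $Z_{k-1}$. Given $\mathcal F_k$, let $q_k$ be the probability that $u$ does not win at time $k$. Then

$$Z_k-Z_{k-1}\le\omega_kx_u\xi_k(u)-\Delta_k\mathbf 1_{\{u\text{ wins}\}}+2\omega_k\|\xi_k\|_\infty\mathbf 1_{\{u\text{ loses}\}}.$$

If the best competitor of $u$ exceeds $Z_{k-1}$, then $u$ loses with probability at least $1/2$. Thus that competitor is at most $Z_{k-1}$ with probability at least $1-2q_k$. Consequently, $\mathbb E[\Delta_k\mathbf 1_{\{u\text{ wins}\}}\mid\mathcal F_k]\ge\omega_k(1-2q_k)/3$. The Gaussian tail of $\|\xi_k\|_\infty$ now gives

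$$\mathbb E[Z_k-Z_{k-1}\mid\mathcal F_k]\le\omega_k\big(-1/4+O(\sqrt\Lambda)\,q_k\big).\tag{18}$$

By Gaussian isoperimetry [12], the $t$-neighborhood of a set of measure $q$ has measure at least $\Psi(\Psi^{-1}(q)+t)$, where $\Psi$ is the normal distribution function. For $t\le1$, this exceeds $q$ by at least a constant times $tq(1-q)$.

Apply this with radius $t/2$ to the complement of each event "$j$ wins", and let $P_j$ be the probability of that event. Its points within $t/2$ of its complement have $\Delta_k\le t\omega_k$. Since $u$ has the largest mean, it is the most likely winner. Therefore

$$\mathbb P(\Delta_k\le t\omega_k\mid\mathcal F_k)\gtrsim t\sum_jP_j(1-P_j)\ge tq_k.$$

Let $T$ be the first $k\ge1$ with $\Delta_k\le t\omega_k$, capped at $n$. The last bound gives $\mathbb E\sum_{k\le T}q_k\lesssim1/t$. Summing (18) up to $T$ then yields $\mathbb ET\lesssim\sqrt\Lambda(\sqrt s+1/t)$.

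By Markov's inequality, $g\lesssim t/\sqrt m$ except with probability $O(\sqrt\Lambda(s^{-1/2}+1/(ts)))$. Take $t$ to be a small constant times $K/s$.

*(ii)* The vectors $y=A_1+A_2$ and $A_1-A_2$ are independent. Given $y$, the variable $\Delta=\langle A_1-A_2,y\rangle$ is $\mathcal N(0,2\|y\|^2/m)$. Hence $\tau^2\le\Delta\le2\tau^2$ with probability $\gtrsim\sqrt m\,\tau^2$.

After removing events of probability $O(\tau^{10})$, we may also assume that $\|y\|^2\ge1.9$, that all columns have norm at most $2$, that $|\langle A_j,y\rangle|\le1/4$ for $j\ge3$, and that $x^{(2)}=x$. Then

$$p_1=(1,e^{-a},b_3,\dots,b_N),\qquad\tau\le a\le2\tau,\qquad\sum_jb_j\le Ne^{-1/(2\tau)}\le\tau^2.$$

Thus $\rho_1\le\|A(x-p_1)\|\le6\tau$, and every entry of $p_2$ lies in $[e^{-12},1]$. The determinant formed by the first three coordinates of $x,p_1,p_2$ equals

$$p_2(3)(e^{-a}-1)+b_3\big(p_2(1)-p_2(2)\big).$$

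Its modulus is at least $e^{-12}\tau/2-\tau^2\gtrsim\tau$. The distance from $x$ to $U_2$ is at least one third of this modulus, and $\tilde x^{(2)}\in U_2$. ∎

## V. Conclusion and extensions

For nondegenerate tie-free instances, the outer gap determines how fast Soft-OMP converges to OMP. In the Gaussian recovery setting of Theorem 2, Soft-OMP also repairs isolated near ties. It can therefore reproduce the output of OMP at temperatures polynomially larger than the minimum gap.

We have shown that the quadratic dependence on $\tau$ in the noiseless case is optimal. We have not shown this for the dependence on $s$ and $m$ in (4), and improving it by our method would require handling ties among three or more indices. Extensions of Theorem 2 to learned weights and to structured matrices remain open.

## References

[1] S. Mohammad-Taheri, M. J. Colbrook, and S. Brugiapaglia, "OMP-Net: Neural network unrolling of weighted Orthogonal Matching Pursuit," in *Proc. CoSeRa*, 2024.

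[2] S. Mohammad-Taheri, M. J. Colbrook, and S. Brugiapaglia, "Deep greedy unfolding: Sorting out argsorting in greedy sparse recovery algorithms," *arXiv:2505.15661*, 2025.

[3] Y. C. Pati, R. Rezaiifar, and P. S. Krishnaprasad, "Orthogonal matching pursuit: Recursive function approximation with applications to wavelet decomposition," in *Proc. 27th Asilomar Conference on Signals, Systems and Computers*, 1993.

[4] S. Prillo and J. Eisenschlos, "SoftSort: A continuous relaxation for the argsort operator," in *Proc. ICML*, 2020.

[5] J. A. Tropp and A. C. Gilbert, "Signal recovery from random measurements via orthogonal matching pursuit," *IEEE Transactions on Information Theory*, vol. 53, 2007.

[6] A. K. Fletcher and S. Rangan, "Orthogonal matching pursuit: A Brownian motion analysis," *IEEE Transactions on Signal Processing*, vol. 60, 2012.

[7] E. Bolthausen, "An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model," *Communications in Mathematical Physics*, vol. 325, 2014.

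[8] V. Chernozhukov, D. Chetverikov, and K. Kato, "Comparison and anti-concentration bounds for maxima of Gaussian random vectors," *Probability Theory and Related Fields*, vol. 162, 2015.

[9] P.-Å. Wedin, "Perturbation theory for pseudo-inverses," *BIT*, vol. 13, 1973.

[10] J. A. Tropp, "Greed is good: Algorithmic results for sparse approximation," *IEEE Transactions on Information Theory*, vol. 50, 2004.

[11] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[12] C. Borell, "The Brunn–Minkowski inequality in Gauss space," *Inventiones Mathematicae*, vol. 30, 1975.
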